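\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\h}{\mathcal{H}}

\title{\bf Strong Structural Controllability of Polysystems:\\ Universality with One Feedback Hyperedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structurally controllable polynomial system, or polysystem, can still be uncontrollable for special nonzero weights. We ask what the set of these weights can look like. In every odd degree at least three, it can be any real algebraic set defined over the rationals, multiplied by a torus. A single input and a single feedback hyperedge suffice. Consequently, deciding whether all nonzero weights on a directed hypergraph give a controllable system is complete for the universal theory of the reals. For acyclic hypergraphs the same question is decided in linear time.
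\end{abstract}

\section{Introduction}
Consider the control system
\begin{equation}\label{eq:sys}
    \dot{\xv}=\fv(\xv)+\Bv\uv,\qquad \fv(\xv)=\tA\xv^{k-1},
\end{equation}
with state $\xv\in\R^n$ and input $\uv\in\R^m$. The order $k$ of the tensor $\tA$ is even, so $\fv$ is homogeneous of odd degree. \citet{pickard2023} encodes the sparsity of $(\tA,\Bv)$ in a directed hypergraph $\h$. Each monomial or input is the tail of a hyperedge, and the head lists the equations in which it appears. The nonzero coefficients are the \emph{weights}.

Structural controllability, in the sense of \citet{lin1974}, asks for one controllable choice of weights. When there is one, almost every choice is controllable. Our subject is the choices that are left over.

\begin{defn}[Exceptional Set]
    The exceptional set $\Sigma(\h)$ consists of the vectors of nonzero real weights on $\h$ for which \eqref{eq:sys} is not controllable.\footnote{Controllable means that any state can be steered to any other in any positive time. This is called strong controllability in the literature on polysystems. We reserve the word strong for the quantifier over weights.} The hypergraph is strongly structurally controllable if $\Sigma(\h)$ is empty.
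\end{defn}

For linear systems, emptiness of the exceptional set is a simple property of the graph.

\begin{thm}[\citealp{mayeda1979}]\label{thm:MY}
    For $k=2$, a graph is strongly structurally controllable if and only if every nonempty set $Z$ of state vertices satisfies both of the following:
    \begin{itemize}
        \item some state or control vertex has exactly one out-neighbor in $Z$;
        \item if every vertex of $Z$ has an out-neighbor in $Z$, then some vertex outside $Z$ has exactly one out-neighbor in $Z$.
    \end{itemize}
\end{thm}

These conditions can be checked in linear time \citep{weber2014}, and they have been recast as color change rules for more general patterns \citep{jia2021}. For polysystems, earlier work treats either given weights \citep{jurdjevic1985,chen2021} or generic weights. \citet{pickard2023} proposed accessibility and the absence of hyperedge dilations as the criterion for structural controllability. \citet{pickard2026} prove that these conditions are necessary, and that they are sufficient when a spanning subhypergraph with at most $n+1$ weights, and hence at most one feedback hyperedge, already satisfies them. We neither use nor settle their sufficiency in general. We know of no earlier study of the exceptional set of a polysystem.

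Two restrictions on $\Sigma(\h)$ are easy to see. It is cut out by polynomials with rational coefficients. For accessible $\h$, rescaling the states also splits off a factor $(\R^*)^n$, where $\R^*=\R\setminus\{0\}$. We show that there is essentially no other restriction. Write $X\cong X'$ if there is a bijection given in both directions by rational functions over $\Q$ whose denominators do not vanish.

\begin{thm}\label{thm:main}
    Fix an even $k\ge4$, and let $Y$ be the real zero set of finitely many integer polynomials. There are single-input hypergraphs $\h_1$ and $\h_2$ of degree $k-1$, with $n_1$ and $n_2$ states, that are accessible, dilation-free and structurally controllable, and that satisfy
    \[
        \Sigma(\h_j)\cong Y\times(\R^*)^{n_j+2},\qquad j=1,2.
    \]
    Their tails may repeat a vertex. They have the following further properties.
    \begin{itemize}
        \item $\h_1$ has one feedback hyperedge, and at most two hyperedges enter each vertex. The head of the input has two vertices, and every other head has one.
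        \item $\h_2$ is minimal among accessible, dilation-free hypergraphs. The positive weight vectors in $\Sigma(\h_2)$ form a set $\cong Y\times\R_{>0}^{n_2+2}$.
    \end{itemize}
    If the polynomials have degree at most four, both hypergraphs can be computed in polynomial time.
\end{thm}

For graphs, the minimal objects in the second item are Lin's cacti. Thus even the hypergraph counterpart of a cactus can have an arbitrarily complicated exceptional set. The first item locates a threshold in complexity. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The complementary class $\forall\R$ contains coNP \citep{matousek2014}.

\begin{thm}\label{thm:complexity}
    For each fixed even $k\ge4$, strong structural controllability is $\forall\R$-complete, already for single-input hypergraphs with the properties listed for $\h_1$. It is decidable in polynomial time in each of the following cases:
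    \begin{itemize}
        \item[(a)] $k=2$;
        \item[(b)] $\h$ is acyclic;
        \item[(c)] at most one hyperedge enters each vertex;
        \item[(d)] every head, including those of the inputs, has one vertex.
    \end{itemize}
    In cases (a)--(d), a nonempty exceptional set contains a rational point.
\end{thm}

The last sentence shows that Theorem~\ref{thm:main} fails in each of these four cases. In contrast, we give a cubic system with $20$ states that is controllable for all nonzero rational weights, but not for all nonzero real weights.

Theorem~\ref{thm:main} is modeled on the universality theorem of \citet{mnev1988} for point configurations, and the idea of doing arithmetic with collinear points goes back to von Staudt. The difficulty here is that controllability is lost as soon as a \emph{single} linear relation holds among the states, while we must enforce \emph{many} equations. Feedback resolves this. We arrange that one relation, between the two driven states, can persist only if all of the equations hold.

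Section~\ref{sec:poly} collects the algebraic preliminaries, and Section~\ref{sec:hg} constructs $\h_1$ and $\h_2$. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:complexity} in Section~\ref{sec:test}.

\section{Polynomial Systems}\label{sec:poly}

Let $V$ be the smallest linear subspace of $\R^n$ that contains $\operatorname{Im}\Bv$ and satisfies $\fv(V)\subseteq V$. By polarization, $V$ is the column space of the nonlinear controllability matrix.

\begin{thm}[\citealp{jurdjevic1985}; \citealp{chen2021}; see also \citealp{pickard2026}, Proposition 2]\label{thm:JK}
    If $\fv$ is homogeneous of odd degree, then \eqref{eq:sys} is controllable if and only if $V=\R^n$.
\end{thm}

\subsection{Relations on the Controllable Subspace}
For polynomials $F$ and $G$ in $\xv$, write $F\equiv G$ when they agree on $V$. The polynomial functions on $V$ form a polynomial ring, so they have no zero divisors and they factor uniquely. We write $f_x$ for the component of $\fv$ belonging to a state variable $x$.

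\begin{lemma}\label{lem:rel}
    For $\lambda\in\R^n$, we have $\lambda^\top\xv\equiv0$ if and only if $\lambda^\top\Bv=0$ and $\lambda^\top\fv\equiv0$.
\end{lemma}

\begin{proof}
    Let $V'=\operatorname{Im}\Bv+\operatorname{span}\fv(V)$. Then $V'\subseteq V$, so $\fv(V')\subseteq\fv(V)\subseteq V'$. Minimality gives $V'=V$, and the claim follows by taking annihilators.
\end{proof}

In particular, states that receive no input satisfy the same linear relations on $V$ as their right-hand sides.

\subsection{Series and Parallel Equations}
Our hypergraphs will test two kinds of equations, named after the rules for combining resistors.

\begin{defn}
    A series--parallel system is a list of $R\ge1$ equations in unknowns $\xi_1,\dots,\xi_s$, each of the form
    \[
        \xi_i+\xi_j=\xi_l\quad\text{(series)}\qquad\text{or}\qquad \frac1{\xi_i}+\frac1{\xi_j}=\frac1{\xi_l}\quad\text{(parallel)}.
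    \]
    The indices need not be distinct. We denote the solution set in $(\R^*)^s$ by $S$, and put $S_1=S\cap\{\xi_1=1\}$.
\end{defn}

The equations are homogeneous, so $S\cong S_1\times\R^*$.

\begin{lemma}\label{lem:arith}
    For every $Y$ as in Theorem~\ref{thm:main}, there is a series--parallel system with $S_1\cong Y$ and $S_1\subseteq\R_{>0}^s$. It can be computed in polynomial time if the polynomials defining $Y$ have degree at most four.
\end{lemma}

\begin{proof}
    Replace each coordinate $\zeta$ of $Y$ by the two positive coordinates $\alpha=1+\zeta^2$ and $\beta=1+\zeta+\zeta^2$. This gives a set $Y'\cong Y$ in the positive orthant. It is defined by the equations $\alpha=1+(\beta-\alpha)^2$ and by the original equations with $\zeta=\beta-\alpha$. Write each of these as $F=G$, where $F$ and $G$ are nonzero polynomials with nonnegative integer coefficients.

    Starting from $\xi_1=1$ and the coordinates of $Y'$, compute every $F$ and $G$ by additions and multiplications, with a new unknown for each result. An addition is a series equation. The square $\sigma$ of an unknown $\gamma$ is encoded, with new unknowns $\epsilon$ and $\epsilon'$, by
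    \begin{equation}\label{eq:square}
        \frac1\gamma+\frac1{\xi_1}=\frac1\epsilon,\qquad \epsilon+\epsilon'=\gamma,\qquad \frac1\gamma+\frac1\sigma=\frac1{\epsilon'}.
    \end{equation}
    This is a form of the identity of \citet{hua1949}. The three equations force, in turn, $\epsilon=\gamma/(1+\gamma)$, $\epsilon'=\gamma^2/(1+\gamma)$ and $\sigma=\gamma^2$. A product $\pi=\gamma\gamma'$ is encoded by squares and sums through
    \[
        (\gamma^2+\gamma'^2)+(\pi+\pi)=(\gamma+\gamma')^2 .
    \]
    Finally, impose $F=G$ by the equations $F+\xi_1=\omega$ and $G+\xi_1=\omega$, with $\omega$ new.

    At a point of $S_1$, every new unknown has its intended value. The point therefore lies over a point of $Y'$ and is determined by it. Conversely, on $Y'$ all intended values are positive, and they are given by rational functions with positive denominators. Hence $S_1\cong Y'$. Integer coefficients are built by repeated doubling, so in bounded degree the construction takes polynomial time.
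\end{proof}

\section{Directed Hypergraphs}\label{sec:hg}

\subsection{Definition and Weights}
We use the hypergraphs of \citet{pickard2023}, with the conventions of \citet{pickard2026} for repeated vertices and for accessibility. Each state vertex is named by its variable.

\begin{defn}
    In a hypergraph of degree $k-1$, a hyperedge $e$ has a tail $e^t$ and a head $e^h$. The tail is an input or a monomial of degree $k-1$ in the states, and the head is a nonempty set of states. Distinct hyperedges have distinct tails. A \emph{term} is a pair $(e,x)$ with $x\in e^h$. A weight vector $\theta$ assigns a nonzero real number to each term and defines the system
    \[
        \dot x=\sum_{e:\,x\in e^h}\theta_{e,x}\,e^t\qquad\text{for every state }x.
    \]
\end{defn}

\subsection{Hypergraph Structures}
Begin with no state visited. Repeatedly choose a hyperedge whose tail contains no unvisited state, and visit its head. The hypergraph is \emph{accessible} if every state is eventually visited. A \emph{dilation} is a set $Z$ of states that is met by the heads of fewer than $|Z|$ hyperedges. An accessible, dilation-free hypergraph is \emph{minimal} if deleting any term destroys one of these two properties.

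A hypergraph is \emph{acyclic} if its states can be ordered so that, in every hyperedge, the states of the tail precede those of the head. It has \emph{one feedback hyperedge} if it becomes acyclic when one hyperedge is deleted.

We need two lemmas. The first removes the freedom of rescaling the states. Suppose that each state has a designated \emph{first} term, and that the first terms form an acyclic hypergraph. A weight vector is \emph{normalized} if all first terms have weight $1$. Let $\Sigma_0(\h)$ be the set of normalized points of $\Sigma(\h)$.

\begin{lemma}\label{lem:norm}
    We have $\Sigma(\h)\cong\Sigma_0(\h)\times(\R^*)^n$. The bijection and its inverse are given by Laurent monomials, so they preserve positivity.
\end{lemma}

\begin{proof}
    Replacing each state $x$ by $\rho_xx$, with $\rho\in(\R^*)^n$, preserves controllability. It multiplies $\theta_{e,x}$ by $\rho_x/e^t(\rho)$, where $e^t(\rho)=1$ for an input. Along the acyclic order, the $\rho_x$ can be solved for one at a time as monomials in the weights of the first terms. So every weight vector comes from exactly one normalized vector and one $\rho$.
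\end{proof}

For the second lemma, partition the states into \emph{classes}. The \emph{type} of a monomial is the multiset of the classes of its factors, and each input has a type of its own. The partition is \emph{compatible} if, for each type, the heads of all hyperedges of that type lie in a single class.

\begin{lemma}\label{lem:split}
    For a compatible partition, $V=\bigoplus_K(V\cap\R^K)$, where $K$ runs over the classes.
\end{lemma}

\begin{proof}
    Let $V'\subseteq V$ be the direct sum. It contains the columns of $\Bv$. Take $\xv=\sum_K\xv_K$ with $\xv_K\in V\cap\R^K$. The polynomial map $\rho\mapsto\fv(\sum_K\rho_K\xv_K)$ takes values in $V$, so each of its coefficients lies in $V$. Each coefficient collects the hyperedges of one type and is therefore supported on one class. Hence $\fv(\xv)\in V'$, and $V'=V$ by minimality.
\end{proof}

Linear independence of states on $V$ can therefore be checked one class at a time. In particular, two states from different classes that are nonzero on $V$ are not proportional on $V$.

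\subsection{Two Constructions}
Fix a series--parallel system with $s$ unknowns and $R$ equations. We describe each hypergraph by its normalized dynamics. Greek letters in the equations are weights, and the term written first in each equation is its first term.

We write out the case $k=4$. For larger $k$, multiply every cubic monomial by $p^{k-4}$. This keeps distinct tails and distinct types distinct. Since $p$ receives the input, $p\not\equiv0$, and the extra factor cancels from every argument below.

\paragraph{The common part.} Both hypergraphs have states $p,q$ and $y,z,\ell_1,\dots,\ell_s$, whose equations are given separately below. Let $D\ge2$ be the least integer with $2^D>\max(s,R)$. Put $c_0=p$ and $c_1=q$. For each binary word $\mathsf w$ of length $1,\dots,D-1$, add two states
\[
    \dot c_{\mathsf w0}=c_{\mathsf w}\,p^2,\qquad \dot c_{\mathsf w1}=c_{\mathsf w}\,q^2 .
\]
Denote the states indexed by words of length $D$ by $v_0,v_1,\dots,v_{2^D-1}$. If the $r$th equation has indices $i,j,l$, add the states
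\[
    \dot a_r=\ell_i\ell_jv_r,\qquad
    \dot b_r=\begin{cases}
        y\ell_lv_r+\eta_r\,z^2v_r&\text{for a series equation,}\\
        y^2v_r+\eta_r\,z\ell_lv_r&\text{for a parallel equation.}
    \end{cases}
\]
Finally, put $g_0=h_0=p$ and add the states
\[
    \dot g_r=g_{r-1}a_rp,\qquad \dot h_r=h_{r-1}b_rp,\qquad r=1,\dots,R.
\]

\paragraph{The hypergraph $\h_1$.} Add one state $w$, and set
\begin{gather*}
    \dot p=u,\qquad \dot q=u+\mu\,wp^2,\qquad \dot w=g_Rp^2+\kappa\,h_Rp^2,\\
    \dot y=v_0p^2,\qquad \dot z=v_0^2p,\qquad \dot\ell_i=v_ip^2+\xi_i\,v_i^2p .
\end{gather*}

\paragraph{The hypergraph $\h_2$.} Add states $o$, $t_1,\dots,t_{s+R}$ and $b_1',\dots,b_R'$. Write $t_0=p$ and $t=t_{s+R}$. Let $\dot b_r'$ be the first term of $\dot b_r$, and set
\begin{gather*}
    \dot o=u,\qquad \dot p=u+\mu\,g_Rp^2,\qquad \dot q=u+\kappa\,h_Rq^2,\\
    \dot y=v_0p^2,\qquad \dot z=v_0tp,\qquad \dot\ell_i=v_0p^2+\xi_i\,v_itp,\\
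    \dot t_i=t_{i-1}\ell_ip\quad(1\le i\le s),\qquad \dot t_{s+r}=t_{s+r-1}b_rp\quad(1\le r\le R).
\end{gather*}

In both cases a normalized weight vector is a tuple $(\xi,\eta,\kappa,\mu)$. The mechanism is as follows. If $p\equiv q$, then all the $v_i$ agree on $V$, and $\ell_i$ becomes the point $y+\xi_iz$ of a line. The pair $a_r,b_r$ tests the $r$th equation. The pair $g_R,h_R$ collects the outcomes, and the feedback separates $p$ from $q$ unless every test succeeds.

We partition the states into the following classes:
\begin{itemize}
    \item $C_j$ for $1\le j\le D$, the states indexed by words of length $j$, with $o$ added to $C_1$ in $\h_2$;
    \item $L=\{y,z,\ell_1,\dots,\ell_s\}$;
    \item $T$, consisting of all $a_r$ and $b_r$, and in $\h_2$ all $b_r'$;
    \item $G_r=\{g_r,h_r\}$ for $1\le r\le R$;
    \item the singleton $\{w\}$ in $\h_1$, and the singletons $\{t_1\},\dots,\{t_{s+R}\}$ in $\h_2$.
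\end{itemize}

\begin{prop}\label{prop:comb}
    In both hypergraphs the first terms are acyclic, this partition is compatible, and the right-hand sides are linearly independent polynomials in $(\xv,u)$ for all nonzero weights. Both are accessible and dilation-free. The hypergraph $\h_1$ has the properties in the first item of Theorem~\ref{thm:main}, and $\h_2$ is minimal.
\end{prop}

\begin{proof}
    The first terms are acyclic for the order $C_1,\dots,C_D$, $L\setminus\{z\}$, $T$, $G_1,\dots,G_R$, the singletons by increasing index, and $z$. This also proves accessibility.

    The types entering each class are listed below, with $G_0=C_1$. No type enters two classes of the same hypergraph.
    \[
    \begin{array}{c|c|c}
        \text{class}&\h_1&\h_2\\\hline
        C_1&u,\ wC_1C_1&u,\ G_RC_1C_1\\
        C_{j+1}\ (j<D)&C_jC_1C_1&C_jC_1C_1\\
        L&C_DC_1C_1,\ C_DC_DC_1&C_DC_1C_1,\ C_D\,t\,C_1\\
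        T&LLC_D&LLC_D\\
        G_r&G_{r-1}TC_1&G_{r-1}TC_1\\
        w&G_RC_1C_1&\\
        t_1&&LC_1C_1\\
        t_j\ (j>1)&&t_{j-1}LC_1\text{ or }t_{j-1}TC_1
    \end{array}
    \]

    The second tail of each two-term equation occurs in no other equation, and the one-term equations have distinct tails. So the right-hand sides are independent. Matching each state to the tail written last in its equation shows that there is no dilation.

    Deleting the hyperedge with tail $wp^2$ makes $\h_1$ acyclic, for the order $C_1,\dots,C_D$, $L$, $T$, $G_1,\dots,G_R$, $w$. No monomial appears twice in $\h_1$, and no equation has more than two terms.

    It remains to delete a term from $\h_2$. If it is the only term of its equation, that state becomes inaccessible. Every tail of $\h_2$ is written last in exactly one equation, so $\h_2$ has exactly $n_2$ hyperedges. Deleting a second term removes one of them, and the set of all states becomes a dilation. Finally, delete the first term of $p$, $q$, $\ell_i$ or $b_r$. For $p$ and $q$, the remaining tail contains the state itself. For $\ell_i$ and $b_r$, it contains $t$ or $z$, and these can be visited only after all $\ell_i$ and $b_r$. In each case the state becomes inaccessible.
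\end{proof}

\section{Uncontrollable Weights of Polysystems}\label{sec:main}

We now compute $\Sigma_0(\h_1)$ and $\Sigma_0(\h_2)$ for an arbitrary series--parallel system. Substituting $\ell_i=y+\xi_iz$ into $f_{a_r}/v_r$ and $f_{b_r}/v_r$ gives the binary quadratic forms
\[
    Q_r=y^2+(\xi_i+\xi_j)yz+\xi_i\xi_jz^2,\qquad
    Q_r'=\begin{cases}
        y^2+\xi_lyz+\eta_rz^2&\text{(series)},\\
        y^2+\eta_ryz+\eta_r\xi_lz^2&\text{(parallel)}.
    \end{cases}
\]
Put $\eta_r(\xi)=\xi_i\xi_j$ for a series equation and $\eta_r(\xi)=\xi_i\xi_j/\xi_l$ for a parallel equation. Comparing coefficients shows that
\begin{equation}\label{eq:Q}
    Q_r=Q_r'\quad\Longleftrightarrow\quad \xi\text{ satisfies the $r$th equation and }\eta_r=\eta_r(\xi).
\end{equation}
We will show that normalized weights are uncontrollable exactly when
\begin{equation}\label{eq:cond}
    \xi\in S,\qquad \eta=\eta(\xi),\qquad
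    \kappa=\begin{cases}-1&\text{in }\h_1,\\ \mu&\text{in }\h_2.\end{cases}
\end{equation}

\subsection{Sufficient}

\begin{prop}\label{prop:suff}
    Normalized weights that satisfy \eqref{eq:cond} give an uncontrollable system.
\end{prop}

\begin{proof}
    Let $U$ be the subspace defined by the following equations:
    \begin{itemize}
        \item $c_{\mathsf w}=c_{\mathsf w'}$ for all words of equal length, which includes $p=q$;
        \item $\ell_i=y+\xi_iz$ for all $i$;
        \item $a_r=b_r$ and $g_r=h_r$ for all $r$;
        \item $w=0$, in the case of $\h_1$.
    \end{itemize}
    This is a proper subspace that contains $\operatorname{Im}\Bv$. Let $\xv\in U$. We check that $\fv(\xv)$ satisfies the same equations.

    In $\h_1$ we have $f_q-f_p=\mu wp^2=0$ and $f_w=(g_R-h_R)p^2=0$. In $\h_2$ we have $f_q-f_p=\mu(h_R-g_R)p^2=0$. For $j\ge2$, the components of $\fv(\xv)$ in $C_j$ agree, since $p=q$ and the states indexed by words of length $j-1$ agree. As $v_i=v_0$, we get $f_{\ell_i}=f_y+\xi_if_z$. By \eqref{eq:Q}, $f_{a_r}=Q_rv_r=Q_r'v_r=f_{b_r}$. Finally, $f_{g_r}=f_{h_r}$, since $g_{r-1}=h_{r-1}$ and $a_r=b_r$.

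    Hence $V\subseteq U\ne\R^n$.
\end{proof}

\subsection{Necessary}
Fix arbitrary normalized weights on $\h_1$ or $\h_2$. We first show that controllability can be lost only through a relation between $p$ and $q$.

\begin{lemma}\label{lem:nonzero}
    None of the states $c_{\mathsf w}$ vanishes on $V$, and neither does $y$. In $\h_2$, the state $t$ does not vanish on $V$.
\end{lemma}

\begin{proof}
    The states $p$ and $q$ are nonzero on $\operatorname{Im}\Bv$. By Lemma~\ref{lem:rel}, $f_x\not\equiv0$ implies $x\not\equiv0$. There are no zero divisors, so the claim for the $c_{\mathsf w}$ and for $y$ follows by induction.

    Suppose that $t\equiv0$ in $\h_2$. Then $z\equiv0$ by Lemma~\ref{lem:rel}, so the second terms of all $\ell_i$ and $b_r$ vanish on $V$. Their first terms show that $\ell_i\not\equiv0$, and then that $b_r\not\equiv0$. By induction $t_j\not\equiv0$ for all $j$, a contradiction.
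\end{proof}

\begin{prop}\label{prop:indep}
    If $p$ and $q$ are linearly independent on $V$, then $V=\R^n$.
\end{prop}

\begin{proof}
    Suppose that the states occurring in the tails that enter a class $K$ are independent on $V$. Let $\lambda^\top\xv\equiv0$ be a relation supported on $K$. By Lemma~\ref{lem:rel}, $\lambda^\top\Bv=0$ and $\lambda^\top\fv\equiv0$. The polynomial $\lambda^\top\fv$ involves only states that are independent on $V$, so it is the zero polynomial. Proposition~\ref{prop:comb} gives $\lambda=0$. Thus the states of $K$ are independent on $V$.

    By Lemma~\ref{lem:split}, independent sets from different classes are jointly independent. Start from $p$ and $q$, and in $\h_2$ also from $t$, which is nonzero by Lemma~\ref{lem:nonzero}. Apply the preceding step to
    \[
        C_2,\ \dots,\ C_D,\ L,\ T,\ G_1,\ \dots,\ G_R,
    \]
    then to the singletons by increasing index, and last to $C_1$. Each step uses only states already shown to be independent, because $o$ occurs in no tail. Hence all states are independent on $V$.
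\end{proof}

\begin{prop}\label{prop:nec}
    If $p$ and $q$ are linearly dependent on $V$, then \eqref{eq:cond} holds.
\end{prop}

\begin{proof}
    We use Lemma~\ref{lem:rel} throughout. A relation between $p$ and $q$ must annihilate $\Bv$. So $p\equiv q$, and therefore $f_p\equiv f_q$. In $\h_1$ this gives $w\equiv0$, and then $f_w\equiv0$. Cancelling $p^2$, we obtain
    \begin{equation}\label{eq:close}
        g_R\equiv-\kappa h_R\quad\text{in }\h_1,\qquad\qquad \mu g_R\equiv\kappa h_R\quad\text{in }\h_2 .
    \end{equation}

    We first follow the relation $p\equiv q$ forward. By induction on the length, states indexed by words of equal length agree on $V$. In particular $v_i\equiv v_0$ for all $i$. Hence $f_{\ell_i}\equiv f_y+\xi_if_z$, and so $\ell_i\equiv y+\xi_iz$.

    The ratio $f_z/f_y$ is $v_0/p$ in $\h_1$ and $t/p$ in $\h_2$. By Lemmas~\ref{lem:split} and~\ref{lem:nonzero}, it is not constant on $V$. So $y$ and $z$ are independent on $V$, and
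    \[
        f_{a_r}\equiv Q_rv_0\not\equiv0,\qquad f_{b_r}\equiv Q_r'v_0\not\equiv0 .
    \]
    It follows that none of $a_r,b_r,g_r,h_r$ vanishes on $V$.

    We now follow \eqref{eq:close} backward. It says that $g_R$ and $h_R$ are proportional on $V$. Suppose that $g_r$ and $h_r$ are proportional for some $r\ge1$. Then so are the products $g_{r-1}a_r$ and $h_{r-1}b_r$. The states $g_{r-1}$ and $b_r$ lie in different classes, so they are not proportional. By unique factorization, $g_{r-1}$ is proportional to $h_{r-1}$, and $a_r$ is proportional to $b_r$.

    By descending induction, $a_r$ and $b_r$ are proportional for every $r$, and hence so are $Q_r$ and $Q_r'$. The states $y$ and $z$ are independent, and both forms have coefficient $1$ on $y^2$. Thus $Q_r=Q_r'$. By \eqref{eq:Q}, $\xi\in S$ and $\eta=\eta(\xi)$.

    Finally, $Q_r=Q_r'$ gives $a_r\equiv b_r$ for all $r$, and hence $g_R\equiv h_R\not\equiv0$. Now \eqref{eq:close} gives the stated value of $\kappa$.
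\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Apply the constructions to the system of Lemma~\ref{lem:arith}. They have $O(s+R)$ terms, and Proposition~\ref{prop:comb} gives their combinatorial properties. By Theorem~\ref{thm:JK} and Propositions~\ref{prop:suff}--\ref{prop:nec}, the set $\Sigma_0(\h_j)$ is defined by \eqref{eq:cond}. Any other value of $\kappa$ gives a controllable system, so both hypergraphs are structurally controllable.

    In \eqref{eq:cond}, the weights $\xi\in S$ and $\mu\in\R^*$ are free, and they determine nonzero values of $\eta$ and $\kappa$. Therefore
    \[
        \Sigma_0(\h_j)\cong S\times\R^*\cong Y\times(\R^*)^2,
    \]
    and Lemma~\ref{lem:norm} supplies the remaining $n_j$ factors. Since $S_1$ lies in the positive orthant, a point of $\Sigma_0(\h_2)$ is positive exactly when $\xi_1>0$ and $\mu>0$. Together with Lemma~\ref{lem:norm}, this proves the statement on positive weights.
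\end{proof}

\section{Testing Strong Structural Controllability}\label{sec:test}

This section proves Theorem~\ref{thm:complexity}. We treat the tractable cases first and the general problem second. We close with two examples in which natural restrictions on the weights miss the exceptional set entirely.

\subsection{Peeling for Acyclic Hypergraphs}
Call a nonempty set $Z$ of states \emph{blocking} if no head meets $Z$ in exactly one vertex.

\begin{prop}\label{prop:acyclic}
    On an acyclic hypergraph, a system is controllable if and only if its right-hand sides are linearly independent polynomials in $(\xv,\uv)$. The exceptional set is nonempty if and only if there is a blocking set, and it then contains an integer point.
\end{prop}

\begin{proof}
    A dependence among the right-hand sides gives a relation on $V$ by Lemma~\ref{lem:rel}. Suppose there is no such dependence, and number the states in acyclic order. Assume that $x_1,\dots,x_{i-1}$ are independent on $V$, and let $\lambda$ be a relation among $x_1,\dots,x_i$. Then $\lambda^\top\Bv=0$, and $\lambda^\top\fv$ is a polynomial in $x_1,\dots,x_{i-1}$ that vanishes on $V$. It is therefore the zero polynomial, and $\lambda=0$. By induction, $V=\R^n$.

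    The support of a dependence among the right-hand sides is a blocking set. Conversely, let $Z$ be blocking. For each head that meets $Z$ in $j\ge2$ vertices, give those terms the weights $1,\dots,1,1-j$. Give all other terms weight $1$. Then the right-hand sides indexed by $Z$ sum to zero.
\end{proof}

Algorithm~\ref{alg:peel} searches for a blocking set. It is the known color change test for full row rank of a pattern matrix \citep[see][]{jia2021}, with hyperedges as the columns.

\begin{algorithm}[h]
\caption{Peeling Test for an Acyclic Hypergraph}\label{alg:peel}
\begin{algorithmic}[1]
    \REQUIRE an acyclic hypergraph $\h$
    \STATE $Z=$ the set of all states
    \WHILE{some head meets $Z$ in exactly one vertex $x$}
        \STATE $Z=Z\setminus\{x\}$
    \ENDWHILE
    \RETURN whether $Z$ is empty
\end{algorithmic}
\end{algorithm}

No vertex of a blocking set is ever removed, since the first such removal would exhibit a head that meets the set exactly once. If the final $Z$ is nonempty, it is itself blocking. So the algorithm returns true exactly when $\Sigma(\h)$ is empty. With one counter for each hyperedge, it runs in linear time.

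\begin{proof}[Proof of Theorem~\ref{thm:complexity}, cases (a)--(d)]
    If some states are inaccessible, setting all of them to zero defines a proper invariant subspace that contains $\operatorname{Im}\Bv$. Every weight vector is then exceptional. So assume that $\h$ is accessible, which can be checked in polynomial time.

    Case (b) is Proposition~\ref{prop:acyclic} together with Algorithm~\ref{alg:peel}. In case (c), the order in which the states are visited shows that $\h$ is acyclic.

    In case (d), we claim that $V$ contains the unit vector of every visited state. This is clear for the head of an input. Suppose that $V$ contains the unit vectors of the states in a monomial tail, and restrict $\fv$ to their span. The coefficient of that monomial lies in $V$, and it is a nonzero multiple of the unit vector of the head. The claim follows by induction, so $\Sigma(\h)$ is empty.

    In case (a), the algorithm is that of \citet{weber2014}. If $(\Av,\Bv)$ is uncontrollable, the Hautus test gives a complex vector $\lambda\ne0$ and a scalar $\zeta$ with $\lambda^\top\Av=\zeta\lambda^\top$ and $\lambda^\top\Bv=0$. Let $Z$ be the support of $\lambda$. A column $j$ of $\Av$ with $\zeta\lambda_j\ne0$ has at least one nonzero entry in the rows $Z$. Replace these entries by nonzero rationals with sum $1$. Every other column of $[\Av\ \Bv]$ has either none or at least two nonzero entries in the rows $Z$. Replace these by nonzero rationals with sum $0$, and set all remaining weights to $1$. The indicator vector of $Z$ is now a left eigenvector of $\Av$ that annihilates $\Bv$.
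\end{proof}

\subsection{Hardness with Feedback}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, completeness]
    By Theorem~\ref{thm:JK}, $\Sigma(\h)$ is nonempty exactly when there are nonzero weights and a real $n\times n$ matrix $\Pi\ne0$ with
    \[
        \Pi^2=\Pi,\qquad \Pi\Bv=0,\qquad \Pi\,\fv\big((I-\Pi)\xv\big)=0\ \text{ identically in }\xv .
    \]
    Indeed, these conditions say that $\ker\Pi$ is a proper invariant subspace containing $\operatorname{Im}\Bv$. For fixed $k$, comparing coefficients gives an existential formula of polynomial size. So strong structural controllability lies in $\forall\R$.

    Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\R$-complete \citep{schaefer2017}. Let $Y$ be its zero set. By Theorem~\ref{thm:main}, $\h_1$ is computable in polynomial time, and $\Sigma(\h_1)$ is empty exactly when $Y$ is empty.
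\end{proof}

Hence, unless $\mathrm{P}=\mathrm{NP}$, no criterion checkable in polynomial time extends Theorem~\ref{thm:MY} to cubic polysystems. Using $\h_2$ in place of $\h_1$, the problem is also $\forall\R$-complete for minimal single-input hypergraphs, whether the weights range over the nonzero reals or over the positive reals.

\subsection{Limitations of Numerical Search}

\begin{corol}
    There is a single-input cubic hypergraph with $20$ states that is controllable for all nonzero rational weights but is not strongly structurally controllable.
\end{corol}

\begin{proof}
    Build $\h_1$ from the two equations $\xi_1+\xi_2=\xi_3$ and $1/\xi_2+1/\xi_3=1/\xi_1$. Here $s=3$, $R=2$ and $D=2$, so there are $2+4+5+4+4+1=20$ states. The set $S$ is nonempty, and each of its points has $\xi_2/\xi_1=(1\pm\sqrt5)/2$. By \eqref{eq:cond} and Lemma~\ref{lem:norm}, $\Sigma(\h_1)$ is nonempty and has no rational point.
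\end{proof}

\begin{corol}
    There is a constant $c>0$ with the following property. For infinitely many $n$, some single-input cubic hypergraph with $n$ states is not strongly structurally controllable, yet is controllable whenever all weights have absolute value between $2^{-2^{cn}}$ and $2^{2^{cn}}$.
\end{corol}

\begin{proof}
    Start from $\xi_1+\xi_1=\xi_2$ and square $N$ times using \eqref{eq:square}. The resulting $\h_1$ has $n=\Theta(N)$ states. The set $S$ is nonempty, and some index $i$ satisfies $\xi_i/\xi_1=2^{2^N}$ throughout $S$.

    Consider an exceptional weight vector before normalization. If $\theta'$ and $\theta''$ are the first and second weights in the equation of $\ell_i$, then $\xi_i=\theta''\rho_{v_i}/(\theta'\rho_p)$ in the notation of Lemma~\ref{lem:norm}. Here $\rho_p$ and $\rho_q$ are the two input weights, and $\rho_{v_i}$ is a product of $3D-2$ weights. So $\xi_i/\xi_1$ is a product of $O(\log N)$ weights and their inverses. Some weight $\theta$ must therefore satisfy $\big|\log_2|\theta|\big|=\Omega(2^N/\log N)$. This exceeds $2^{cn}$ when $c$ is small and $N$ is large.
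\end{proof}

\end{document}
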